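# Learning to Chunk: Two Sharp IoU Thresholds for the Sample Complexity of List Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled scenes are needed to choose a list of regions whose matched intersection over union (IoU) is nearly optimal in expectation. Each scene has at most $m$ disjoint, arbitrarily shaped objects and is drawn from an unknown distribution on a fixed pixel set. A list of at most $m$ regions is matched one-to-one to the objects. Each pair earns a nondecreasing Lipschitz function of its IoU that is zero exactly up to a threshold $\theta$. We allow additive error $\varepsilon m$, with $\varepsilon$ small and fixed, and take the worst case over distributions and candidate sets. There are three regimes. If $\theta\ge 1/2$, as in average recall, a constant number of scenes suffices, whatever the number of objects, pixels or candidates. If $\sqrt2-1\le\theta<1/2$, the number needed is $\Theta(\log m)$. If $\theta<\sqrt2-1$, as in the criterion of visual chunking, it exceeds every power of $\log m$ but remains sublinear. A subpolynomial bound in this last regime, for every fixed $\varepsilon$, would rule out constant-query locally decodable codes of polynomial length.

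## I. Introduction

A region-based detector outputs a list of masks, which is judged by how well it covers the separate objects in an image. Rhinehart, Zhou, Hebert and Bagnell [1] formalized this task as *visual chunking*. Their predictions, called chunks, are unions of superpixels that need not be contiguous. A list is scored by its total IoU under the best one-to-one assignment to the objects.

Ground truth is unavailable at test time, so the natural target is the list with the best expected score. The direct way to approach it has two steps:

1. Collect plausible labelings of the image, from annotators, repeated observations or a posterior sampler.
2. Select a list that scores well on these labelings.

We ask how many labelings, or *scenes*, any method needs. Let $m$ bound both the number of objects and the list length, and let $C$ be the candidate set. A union bound shows that $O(\varepsilon^{-2}m\log|C|)$ scenes give error $\varepsilon m$. If all chunks are allowed, $\log|C|$ is proportional to the number of superpixels. One might hope to remove both factors, since a crowded scene also carries more labels. The obstacle is that predictions compete for objects, and the competitors can change from scene to scene.

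We show that the answer is governed by the IoU $\theta$ above which a match starts to earn credit. For monotone Lipschitz credit and small fixed $\varepsilon$, the worst-case number of scenes is as follows, where $c,\gamma>0$ are constants.

| Threshold | Scenes needed for error $\varepsilon m$ |
|---|---|
| $\theta\ge 1/2$ | $O(1)$ |
| $\sqrt2-1\le\theta<1/2$ | $\Theta(\log m)$ |
| $\theta<\sqrt2-1$ | between $\exp\exp(c\sqrt{\log\log m})$ and $m^{1-\gamma}$ |

The upper bounds hold for every candidate set, at every resolution, and under arbitrary dependence between objects. The lower bounds hold for every learner, regardless of running time.

Both boundaries come from the geometry of IoU. Above $1/2$, chunks that compete for an object must overlap. Above $\sqrt2-1$, disjoint chunks can compete, but only in two groups, and their contest affects no other object. Below $\sqrt2-1$, the matching can pass a decision between any number of disjoint chunks. A list can then act as a codeword from which each scene decodes one bit.

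## II. Related Work

Assignment-based scores are widely used in detection and segmentation [1], [2]. Average recall credits only overlap above $1/2$ [3]. Panoptic quality uses the same cutoff, because it makes the matching unique when predictions are disjoint [4]. In contrast, our lists may overlap freely, so many chunks can compete for one object even above $1/2$.

The list guarantee in [1] assumes access to ground truth. Online submodular maximization [5] and its contextual extension [6] learn lists from data. They compete with $1-1/e$ times the optimum, and their bounds depend on the candidate set or policy class. We compete with the optimum itself.

For a single set, maximizing average IoU is the Jaccard median problem [7]. Zhang [8] uses MinHash [9] to build approximately consistent surrogates for one predicted set. We also use MinHash, but our difficulty lies in the interaction between many predictions. Bounds for sparse transport barycenters [10] concern points sampled from fixed measures, whereas each of our samples is a whole scene.

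Briët, Dvir and Gopi [11] showed that failures of uniform convergence for smooth functions on the Boolean cube correspond to locally decodable codes. Their work is the closest in spirit to ours and suggested our lower bounds. We also borrow the view of a code as a system of parity constraints [12], the subsampling argument of Katz and Trevisan [13], and the spectral proof of the two-query bound of [14], as presented in [12]. Local approximation of matchings is known [15]. Our contribution is to determine when the geometry of IoU permits these codes, and to prove the corresponding upper bounds when it does not.

## III. Approach

We first define the problem and state the classification. We then give one upper bound for each regime, followed by the lower bounds.

### A. Objective function and list selection

An image is a finite pixel set $\Omega$. A *scene* $G$ is a collection of at most $m$ disjoint nonempty subsets of $\Omega$, called instances. The candidate set $C$ is any family of nonempty subsets, called chunks. A *list* is a sequence of at most $k$ candidates, where $k\le m$ is a given budget. Repeats and the empty list are allowed. Write $J(c,g)=|c\cap g|/|c\cup g|$.

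A *credit function* is a nondecreasing $\lambda$-Lipschitz map $\phi:[0,1]\to[0,1]$ with $\phi(0)=0<\phi(1)$, where $\lambda\ge1$. Its *threshold* is $\theta=\max\{J:\phi(J)=0\}$. The score of a list is

$$f(L;G)=\max_{M}\sum_{(c,g)\in M}\phi\big(J(c,g)\big),$$

where $M$ ranges over matchings between $L$ and $G$. The criterion of [1] is the case $\phi(J)=J$.

Scenes $G_1,\dots,G_T$ are drawn independently from an unknown distribution. Put

$$F(L)=\mathbb E f(L;G),\qquad \hat F(L)=\frac1T\sum_t f(L;G_t).$$

For $0<\varepsilon\le1$, let $T^*(m,\varepsilon)$ be the least $T$ with the following property. For every $\Omega$, $C$ and $k\le m$, some randomized rule maps the scenes to a list $\hat L$ satisfying $\mathbb EF(\hat L)\ge\max_LF(L)-\varepsilon m$ under every distribution. Throughout, $\tau=\sqrt2-1$.

**Theorem 1.** *For each credit function there is $\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\le\varepsilon_0$, as $m\to\infty$.*

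1. *If $\theta\ge1/2$, then $T^*(m,\varepsilon)=O(1)$.*
2. *If $\tau\le\theta<1/2$, then $T^*(m,\varepsilon)=\Theta(\log m)$.*
3. *If $\theta<\tau$, then $\exp\exp(c\sqrt{\log\log m})\le T^*(m,\varepsilon)\le m^{1-\gamma}$ for some $c,\gamma>0$.*

*The constants depend only on $\phi$ and $\varepsilon$.*

Each upper bound establishes uniform convergence:

$$\mathbb E\max_L|\hat F(L)-F(L)|\le\varepsilon m. \tag{1}$$

This suffices. If $\hat L$ maximizes $\hat F$ and $L^*$ maximizes $F$, then $\mathbb EF(\hat L)\ge\mathbb E\hat F(L^*)-\varepsilon m=F(L^*)-\varepsilon m$.

### B. Learning above one half

Two chunks that each cover more than half of an instance must intersect. This alone does not limit competition, since all chunks might share a common core. However, in any scene a pixel contributes to the intersection of at most one matched pair. Each pixel is therefore *frequently* useful to only a few chunks. After the other uses are discarded, each chunk has a bounded number of significant competitors.

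**Theorem 2.** *There is an absolute constant $\kappa$ such that, if $\theta\ge1/2$, then (1) holds for all $T\ge\kappa\lambda^5\varepsilon^{-7}\log(2\lambda/\varepsilon)$.*

The proofs of this and all other results are in the appendix.

### C. Learning above $\sqrt2-1$

Below $1/2$, two disjoint chunks can compete for one instance, and one chunk can serve either of two instances. The next lemma shows that these events cannot involve the same pair when all the IoUs exceed $\tau$.

**Lemma 1.** *If $g\cap g'=\emptyset$ and $J(y,g),J(y,g')\ge\tau$, then $|y\cap g|\ge(1-\tau)|g|$.*

Such a chunk $y$ leaves no room in $g$ for a disjoint competitor with IoU above $\tau$. The score then splits into a local part and a quadratic correction, each of which costs only a logarithm.

**Theorem 3.** *If $\theta\ge\tau$, then (1) holds for all $T\ge\kappa\log(2m)$, where $\kappa$ depends only on $\lambda$ and $\varepsilon$.*

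### D. Learning at any threshold

In general, a random sublist determines the scores approximately. This removes the dependence on $C$ and makes the dependence on $m$ sublinear.

**Theorem 4.** *For every credit function, (1) holds for all $T\ge\kappa m^{1-\gamma}$, where $\kappa,\gamma>0$ depend only on $\lambda$ and $\varepsilon$.*

### E. Lists as codewords

Call $\mathrm{Enc}:\{\pm1\}^K\to\{\pm1\}^N$ a *$(q,\beta,\eta)$-code* if each $i\in[K]$ has a family $M_i$ of at least $\beta N$ disjoint $q$-subsets of $[N]$ such that, for uniform $b$,

$$\mathbb E_b\Big[b_i\prod_{v\in e}\mathrm{Enc}(b)_v\Big]\ge\eta\qquad\text{for all }e\in M_i .$$

This is the standard normal form for locally decodable codes. Suppose a binary code is decodable with $q$ queries and constant advantage under a constant fraction of errors. Then it yields a $(q,\beta,\eta)$-code with constant $\beta,\eta>0$, the same message length, and length larger by a constant factor [12, Fact 2.4].

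**Theorem 5.** *Fix $q\ge2$ and $\beta,\eta>0$. Suppose that either $\theta<\tau$, or $\theta<1/2$ and $q=2$. There is $\varepsilon_0=\varepsilon_0(\phi,q,\beta,\eta)>0$ such that*

$$T^*(m,\varepsilon_0)\ge\eta K/2$$

*whenever a $(q,\beta,\eta)$-code with $K$ message bits and length $N\le m/2$ exists. The hard problem has $O(m)$ candidates. For $\phi(J)=J$, the candidates can instead be all nonempty unions of the superpixels of a suitable segmentation.*

## IV. Consequences for Common Metrics

**Average recall.** In its integral form [3], average recall credits a match with $\phi(J)=(2J-1)_+$. By Theorem 2, $\tilde O(\varepsilon^{-7})$ scenes estimate the total credit of all lists simultaneously, to within $\varepsilon m$.

**Hard cutoffs.** A step function is not Lipschitz, but it is covered with a margin. Let $\phi$ rise linearly from $0$ at $1/2$ to $1$ at $1/2+\delta$. Then $\mathrm{poly}(1/\varepsilon,1/\delta)$ scenes yield a list whose expected number of matches above $1/2$ is at least that of any list at $1/2+\delta$, minus $\varepsilon m$.

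**Sum of IoUs.** The criterion of [1] has $\theta=0$ and lies in the third regime, even when all unions of superpixels are candidates. Suppose $T^*(m,\varepsilon)=m^{o(1)}$ held for it at every fixed $\varepsilon$. Theorem 5 would then exclude binary constant-query locally decodable codes of polynomial length, whose existence is open [16].

**Greedy lists.** Maximizing $\hat F$ may be expensive, but (1) also applies to cheaper selection rules.

**Corollary.** *Assume (1). Build a list by repeatedly appending the candidate that increases $\hat F$ most. Every prefix $L_i$ satisfies*

$$\mathbb EF(L_i)\ge(1-1/e)\max_{|L|\le i}F(L)-\varepsilon m .$$

## V. Conclusion

For monotone Lipschitz credit, the worst-case amount of data needed for list prediction changes at exactly two IoU thresholds, $1/2$ and $\sqrt2-1$. We determine its order in $m$ in the first two regimes. In the third it remains open, and it is bounded below by the message length of constant-query locally decodable codes.

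Our upper bounds concern sample size for one scene distribution. They do not address running time or generalization across image features, and their dependence on $\varepsilon$ is not optimized. Our lower bounds use discontiguous objects, so shape constraints could change the picture.

## Appendix

### A. A reduction shared by the upper bounds

Fix scenes $G_1,\dots,G_T$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. For vectors $u(L)\in\mathbb R^T$ indexed by lists, put

$$\mathcal R(u)=\frac1T\,\mathbb E_\sigma\max_L\sum_t\sigma_tu_t(L).$$

Write $\mathcal R(f)$ for the case $u_t(L)=f(L;G_t)$. Symmetrization bounds each of $\mathbb E\max(\hat F-F)$ and $\mathbb E\max(F-\hat F)$ by twice the supremum of $\mathcal R(f)$ over scenes. Both maxima are nonnegative because of the empty list. It therefore suffices to prove $\mathcal R(f)=O(\varepsilon m)$, with an absolute constant, and then rescale $\varepsilon$.

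We use Massart's bound: a family of $n$ vectors with entries in $[-a,a]$ has $\mathcal R\le a\sqrt{2\log n/T}$.

**Sparse lists.** Enlarge the image by dummy pixels $\Omega\times[m]$, which belong to no instance. Call a sequence of at most $m$ nonempty subsets of the enlarged image *$D$-sparse* if each pixel lies in at most $D$ of them. Its members need not be candidates.

**Lemma 2.** *Every list $L$ has a $D$-sparse counterpart $L'$ with*

$$\frac1T\sum_t|f(L;G_t)-f(L';G_t)|\le\frac{2\lambda m}{D}.$$

*Proof.* Fix an optimal matching in each scene. For $p\in c$, let $n(c,p)$ count the scenes in which $c$ is matched to an instance containing $p$. Instances are disjoint, so $\sum_cn(c,p)\le T$. Whenever $n(c,p)<T/D$, replace $p$ in $c$ by a dummy pixel private to $c$. The resulting list is $D$-sparse. Sizes are unchanged, and no IoU increases.

As a function of the intersection size $i$, the IoU is $i/(s-i)$, where $s=|c|+|g|$. Its derivative $s/(s-i)^2$ is at most $2/|c|$, since $s-i\ge\max(|c|,|g|)$. Over all scenes, $c$ loses at most $|c|T/D$ pixels of intersection with its matched instances. It thus loses at most $2\lambda T/D$ credit under the fixed matchings. Summing over chunks gives the claim. ∎

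**Sketches.** Draw $r$ independent uniform orderings of the enlarged image. Let $c[i]$ be the first pixel of $c$ in the $i$th ordering, called its *symbol* at coordinate $i$. Define the *agreement set* and estimated IoU by

$$A(c,g)=\{i:c[i]=g[i]\},\qquad \tilde J(c,g)=|A(c,g)|/r .$$

Each coordinate agrees independently with probability $J(c,g)$ [9].

Instances of one scene differ at every coordinate. At most $D$ chunks of a sparse list share a given symbol at a given coordinate. Hence

$$\sum_{g\in G_t}\tilde J(c,g)\le1,\qquad\sum_{c\in L}\tilde J(c,g)\le D. \tag{2}$$

Taking expectations gives the same inequalities for $J$. Since $\operatorname{Var}\tilde J\le J/r$,

$$\mathbb E\sum_{c\in L,\,g\in G_t}\big(\tilde J(c,g)-J(c,g)\big)^2\le m/r. \tag{3}$$

Let $\tilde f$ be the score computed from $\tilde J$. A matching has at most $m$ edges, so (3) and Cauchy–Schwarz give $\mathbb E|\tilde f-f|\le\lambda m/\sqrt r$.

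We will use two counting facts.

- Call two chunks *linked* if they agree at some coordinate. In a sparse list, each chunk is linked to at most $rD$ chunks, including itself.
- The *pattern* of a chunk on $n$ instances is the tuple of its agreement sets with them. There are at most $(n+1)^r$ patterns, because at each coordinate the chunk has one of their symbols or none of them. When counting, we pad short lists with empty patterns.

Set $D=\lceil\lambda/\varepsilon\rceil$ and take $r\ge\lambda^2/\varepsilon^2$. Suppose $u(L)$ is defined for sparse lists, may depend on the orderings, and satisfies

$$\mathbb E\,\frac1T\sum_t|u_t(L)-\tilde f(L;G_t)|\le\zeta m$$

for each fixed sparse $L$. Then

$$\mathcal R(f)\le(3\varepsilon+\zeta)m+\mathbb E\,\mathcal R(u), \tag{4}$$

where the last expectation is over the orderings. To see this, take the maximizing list for each $\sigma$ and apply Lemma 2. The resulting sparse list does not depend on the orderings, so both error estimates apply to it.

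### B. Proof of Theorem 2

Take $r=\lceil\lambda^2/\varepsilon^2\rceil$ and $u=\tilde f$, and fix the orderings. Positive credit requires $\tilde J>1/2$. By (2), a chunk earns positive credit from at most one instance per scene. Therefore

$$\tilde f(L;G_t)=\sum_{g\in G_t}\psi(g),\qquad\psi(g)=\max_{c\in L}\phi\big(\tilde J(c,g)\big).$$

If $\psi(g)>0$, let $c^*$ be the first maximizer in the list, and put

$$\xi_i(g)=\mathbf 1[i\in A(c^*,g)]\,\frac{\psi(g)}{\tilde J(c^*,g)}.$$

Otherwise put $\xi_i(g)=0$. Then $0\le\xi_i\le2$ and $\psi=\frac1r\sum_i\xi_i$, so we may treat one coordinate $i$ at a time.

The *cell* of a pixel $p$ consists of the pairs $(t,g)$ with $g\in G_t$ and $g[i]=p$. It contains at most one pair from each scene. Its size $n_p$ satisfies $n_p\le T$ and $\sum_pn_p\le Tm$. Let $k_p$ count the chunks with $c[i]=p$, so that $\sum_pk_p\le m$. Let $L_p$ be the sublist of chunks linked to one of these. It has at most $k_prD$ members.

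On this cell, $\xi_i$ is the same whether computed from $L$ or from $L_p$. Indeed, suppose some chunk with $c[i]=p$ earns positive credit from $g$. Any two agreement sets larger than $r/2$ intersect, so every chunk earning positive credit from $g$ lies in $L_p$. If there is no such chunk, both computations give zero.

Consequently, the restrictions of $\xi_i$ to the cell, over all sparse lists with $k_p=j$, form a set $V_{p,j}$ of at most $e^{jB}$ vectors, where $B=r^2D\log(T+1)$. For $j=0$ the only vector is zero. Define

$$Y_p=\max_{j\ge1}\ \max_{\xi\in V_{p,j}}\frac1{\sqrt j}\Big(\sum_{(t,g)\text{ in the cell}}\sigma_t\,\xi(g)\Big)_+ .$$

The signs within a cell are independent. For $v\ge1$, Hoeffding's inequality and a union bound give

$$\Pr\big[Y_p^2>8n_p(B+v)\big]\le\sum_{j\ge1}e^{jB}e^{-j(B+v)}\le2e^{-v}.$$

Hence $\mathbb EY_p^2\le8n_p(B+2)$. For every sparse list,

$$\sum_t\sigma_t\sum_{g\in G_t}\xi_i(g)\le\sum_p\sqrt{k_p}\,Y_p\le\Big(m\sum_pY_p^2\Big)^{1/2}.$$

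Taking expectations and averaging over $i$ gives $\mathcal R(\tilde f)\le m\sqrt{8(B+2)/T}$. Since $B=O(\lambda^5\varepsilon^{-5}\log(T+1))$, this is at most $\varepsilon m$ for the stated $T$. Now apply (4). ∎

### C. Proof of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Put $n=|y\cap g|$. We have $|y\setminus g|\ge|y\cap g'|\ge\tau|y|$, and so $|y\setminus g|\ge\tau n/(1-\tau)=n/\sqrt2$. The condition $J(y,g)\ge\tau$ now gives $n\ge\tau(|g|+n/\sqrt2)$. Rearranging, $n\ge\sqrt2\,\tau|g|=(1-\tau)|g|$. ∎

We also need matchings to be locally approximable, in the following form. Write $\nu(\Gamma)$ for the maximum weight of a matching in $\Gamma$.

**Lemma 3.** *Given $\Delta$ and $\varepsilon$, there are a radius $R$ and a bounded function $h$ of rooted weighted graphs with the following property. Let $\Gamma$ be bipartite, with at most $3m$ vertices, degrees at most $\Delta$, and weights in $[0,1]$. Then*

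$$\Big|\nu(\Gamma)-\sum_ch(\Gamma_R(c))\Big|\le\varepsilon m,$$

*where $c$ ranges over the left vertices and $\Gamma_R(c)$ is the ball of radius $R$ around $c$.*

*Proof.* For $x\in[0,1]^{E(\Gamma)}$, let $x(v)$ be the sum of $x$ over the edges at $v$. With $\Lambda=3/\varepsilon$, consider the concave function

$$\Psi(x)=\sum_ew_ex_e-\frac\Lambda2\sum_v(x(v)-1)_+^2 .$$

An optimal matching shows that $\max\Psi\ge\nu$. By bipartite matching duality, there are $y_v\in[0,1]$ with $\sum_vy_v=\nu$ and $y_c+y_g\ge w_{cg}$ on all edges. Thus $\sum_ew_ex_e\le\nu+\sum_v(x(v)-1)_+$. Since $a-\Lambda a^2/2\le1/(2\Lambda)$, we get $\max\Psi\le\nu+\varepsilon m/2$.

The gradient of $\Psi$ is $2\Lambda\Delta$-Lipschitz. After $j$ steps of projected gradient ascent from $0$, with step size $1/(2\Lambda\Delta)$, the optimality gap is at most $\Lambda\Delta|E(\Gamma)|/j$ [18, Theorem 3.1]. This is at most $\varepsilon m$ for some $j$ depending only on $\Delta$ and $\varepsilon$.

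Each step updates an edge using only the adjacent edges. At the final iterate, divide each vertex penalty equally among its edges, and assign the terms of each edge to its left endpoint. This defines $h$. ∎

*Proof of Theorem 3.* Constants below depend only on $\lambda$ and $\varepsilon$. Put $\delta=\varepsilon/\lambda$ and replace $\phi(J)$ by $\phi((J-2\delta)_+)$. This changes scores by at most $2\varepsilon m$, and the new function vanishes up to $\tau+2\delta$.

For a sparse list and a scene, let $\Gamma$ join $c$ to $g$ when $\tilde J(c,g)>\tau+2\delta$, with weight $\phi(\tilde J(c,g))$. Then $\tilde f=\nu(\Gamma)$. Since $\tau>1/3$, (2) shows that chunks have degree at most $2$ and instances have degree at most $3D$.

**Step 1: splitting instances.** Join two neighbors of $g$ when their agreement sets with $g$ intersect. Call the connected components of this graph the *classes* of $g$. No three of these agreement sets are pairwise disjoint. So $g$ has at most two classes, and each class has diameter at most $3$. In particular, any two members of a class are within three links of each other.

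Form $\Gamma'$ by replacing each instance that has two classes by two copies, one adjacent to each class. For such an instance, let $d(g)$ be the smaller of the two classes' best weights. For other instances put $d(g)=0$. Call $g$ *bad* if it has two classes and a neighbor of degree $2$.

Perform the splits one at a time. Each raises $\nu$ by an amount in $[0,1]$ and preserves the chunk degrees. If the split instance is not bad, its component is a star, and the increase is exactly $d(g)$. Hence

$$\Big|\nu(\Gamma)-\nu(\Gamma')+\sum_gd(g)\Big|\le\#\{\text{bad }g\}. \tag{5}$$

**Step 2: bad instances are rare.** If $g$ is bad, it has a neighbor $y$ adjacent to another instance $g'$. It also has a neighbor $x$ with $A(x,g)\cap A(y,g)=\emptyset$. There are two cases.

In the first case, $\tilde J-J>\delta$ on one of the edges $xg$, $yg$, $yg'$. By (3), the expected number of chunks having such an error is at most $m/(r\delta^2)$. Each is adjacent to at most two instances.

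In the second case, all three true IoUs exceed $\tau+\delta$. Lemma 1 then gives $|x\cap y\cap g|\ge\delta|g|$. Also $|x\cup y\cup g|\le(2/\tau-1)|g|<4|g|$. For a fixed triple with these properties, the probability that $x,y,g$ never all agree is at most $e^{-r\delta/4}$. By (2) for $J$, there are at most $9D^2m$ such triples.

The expected number of bad instances is therefore at most

$$\big(2/(r\delta^2)+9D^2e^{-r\delta/4}\big)m .$$

Choose a constant $r\ge\lambda^2/\varepsilon^2$ that makes this at most $\varepsilon m$. By (5) and Lemma 3, we may apply (4) with $\zeta=2\varepsilon$ and

$$u_t(L)=\sum_{c\in L}h(\Gamma'_R(c))-\sum_{g\in G_t}d(g), \tag{6}$$

where $\Gamma'$ is built from $L$ and $G_t$. We bound the two sums separately, with the orderings fixed.

**Step 3: the local sum.** Every chunk at distance two from $c$ in $\Gamma'$ is within three links of $c$. So in all scenes at once, $\Gamma'_R(c)$ is determined by the patterns of the chunks within $3R$ links of $c$. There are at most $Q=(rD)^{3R}$ such chunks.

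Each $c$ thus contributes one of at most $(Tm+1)^{rQ}$ bounded vectors in $\mathbb R^T$, from a family that does not depend on $L$. Maximize each of the at most $m$ terms separately. By Massart's bound, the first sum in (6) contributes $O(m\sqrt{\log(2Tm)/T})$ to $\mathcal R(u)$.

**Step 4: the correction.** For nonempty $U\subseteq[r]$ and $a\in[r]$, let $v_{U,a}(g)$ indicate that $g$ has a class whose agreement sets have union $U$ and largest size $a$. Different classes have disjoint unions, so

$$d(g)=\frac12\sum_{U\cap U'=\emptyset}\ \sum_{a,a'}\phi\Big(\frac{\min(a,a')}r\Big)v_{U,a}(g)\,v_{U',a'}(g). \tag{7}$$

Fix $U$ and $a$, let $i=\min U$, and consider instances with $g[i]=p$. A class with union $U$ contains a chunk with $c[i]=p$. So $v_{U,a}$ vanishes for all but at most $m$ values of $p$.

For each remaining $p$, at most $Q'=D(rD)^3$ chunks lie within three links of a chunk with $c[i]=p$. The value $v_{U,a}(g)$ is a Boolean function of the indicators $\mathbf 1[g[j]=c[j]]$ for these chunks. The coefficients of its multilinear expansion have absolute sum at most $3^{rQ'}$.

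Multiply this expansion by $\mathbf 1[g[i]=p]$. Each nonzero monomial then prescribes the subword $g[S]$ on some coordinate set $S\ni i$. Different values of $p$ give different subwords. Summing over $p$, we obtain

$$v_{U,a}(g)=\sum_{S\ni i}\alpha_S(g[S]),\qquad\|\alpha_S\|_2\le3^{rQ'}\sqrt m .$$

The vectors $\alpha_S$ depend on $L$, $U$ and $a$, but not on the scene.

For nonempty $S,S'\subseteq[r]$, define

$$X_t^{S,S'}=\sum_{g\in G_t}e_{g[S]}\,e_{g[S']}^{\top},$$

where $e_\omega$ is a standard basis vector. Rows and columns are indexed by the subwords occurring in the scenes, so there are at most $Tm$ of each. Instances of one scene differ at every coordinate, so each row and column contains at most one $1$. Thus $\|X_t^{S,S'}\|\le1$.

By (7), $\sum_t\sigma_t\sum_{g\in G_t}d(g)$ is a sum of constantly many terms, each bounded in absolute value by

$$9^{rQ'}m\,\Big\|\sum_t\sigma_tX_t^{S,S'}\Big\|$$

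for some $S,S'$. These bounds do not depend on $L$.

For $d_1\times d_2$ matrices $X_t$ of norm at most $1$, the matrix Khintchine inequality gives $\mathbb E\|\sum_t\sigma_tX_t\|\le\sqrt{2T\log(d_1+d_2)}$ [19, Theorem 4.1.1]. So the correction also contributes $O(m\sqrt{\log(2Tm)/T})$.

Both contributions are at most $\varepsilon m$ when $T\ge\kappa\log(2m)$, and (4) completes the proof. ∎

### D. Proof of Theorem 4

Put $\delta=\varepsilon/\lambda$ and $r=\lceil\lambda^2/\varepsilon^2\rceil$. Replace $\phi(J)$ by $\phi((J-\delta)_+)$, at a cost of $\varepsilon m$. By (2), the graph of pairs with $\tilde J>\delta$ has degrees at most $D/\delta$.

Fix the orderings and a sparse list $L$. For a sublist $S$, let $\Phi_t(S)$ be the approximation to $\tilde f(S;G_t)$ given by Lemma 3. View it as a function of the indicator vector of $S$. It is a sum of at most $m$ bounded terms, one for each $c\in L$. The term for $c$ depends only on the chunks in the radius-$R$ ball around $c$ in the graph of the full list. So, for a constant $Q$, each term depends on at most $Q$ variables, and each variable affects at most $Q$ terms. Extend all terms multilinearly.

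Put $\rho=m^{-1/(4Q)}$. Independently set $z_c=1/\rho$ with probability $\rho$, and $z_c=0$ otherwise. Multilinearity gives $\mathbb E\Phi_t(z)=\Phi_t(L)$. Each term has size $O(\rho^{-Q})$ and is independent of all but at most $Q^2$ terms. Therefore

$$\operatorname{Var}\Phi_t(z)=O(m\rho^{-2Q})=O(m^{3/2}).$$

By Markov's inequality, some outcome $z$ has at most $3\rho m$ nonzero entries and satisfies

$$\frac1T\sum_t|\Phi_t(z)-\Phi_t(L)|=O(m^{3/4}).$$

Let $u_t(L)$ be $\Phi_t(z)$ clipped to $[0,m]$. Then (4) applies with $\zeta=\varepsilon+O(m^{-1/4})$.

The value $\Phi_t(z)$ is a fixed linear combination of the values of $\Phi_t$ on sublists of the support of $z$. Hence $u(L)$ is determined by at most $3\rho m$ patterns, and it takes at most $\exp(O(\rho m\log(2Tm)))$ values. Massart's bound gives

$$\mathcal R(u)=O\Big(m\sqrt{\rho m\log(2Tm)/T}\Big).$$

This proves the theorem with $\gamma=1/(8Q)$, once $m$ exceeds a constant depending on $\lambda$ and $\varepsilon$. For smaller $m$, take $u=\tilde f$, which has at most $(Tm+1)^{rm}$ values, and enlarge $\kappa$. ∎

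### E. Proof of Theorem 5

By concatenating copies of the code, assume $m/4\le N\le m/2$. Trim each $M_i$ to $\mu=\lceil\beta N\rceil$ sets, and note that $q\mu\le N$.

A *literal* is a pair $(v,\pi)\in[N]\times\{\pm1\}$. It is true under $z\in\{\pm1\}^N$ if $z_v=\pi$. A *clause* is a disjunction of $q$ literals on distinct variables.

Each construction below supplies an *anchor scene* $G^0$, a *clause scene* for every family of $\mu$ clauses on disjoint variables, and a *standard list* $L_z$ for every $z$. They will have two properties.

- **(P1)** All standard lists have the same score on $G^0$. On a clause scene, $L_z$ scores a fixed constant plus $w$ times the number of satisfied clauses, where $w>0$.
- **(P2)** Every list can be converted to one standard list that does not lower $f(\cdot;G^0)+f(\cdot;G)$ for any clause scene $G$.

**The distribution.** Given a message $b$, output $G^0$ with probability $1/2$. Otherwise choose $i\in[K]$ uniformly. For each $e\in M_i$, choose signs $(\pi_v)_{v\in e}$ uniformly subject to $\prod_{v\in e}(-\pi_v)=-b_i$, and form the clause with literals $(v,\pi_v)$. Output the resulting clause scene.

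Write $z_e=\prod_{v\in e}z_v$. The assignment $z$ violates the clause on $e$ with probability $2^{-q}(1-b_iz_e)$. By (P1),

$$F(L_z)=\text{const}+\frac{w}{2^{q+1}K}\sum_{i=1}^Kb_i\sum_{e\in M_i}z_e .$$

Let $b$ be uniform. For $z=\mathrm{Enc}(b)$, the double sum has expectation at least $\eta K\mu$.

By (P2), we may assume that the learner outputs a standard list. Condition on the at most $T$ indices $i$ used to generate its scenes. Every other bit $b_i$ is uniform and independent of the output. So the learner's double sum has expectation at most $T\mu$.

For $T\le\eta K/2$, the expected shortfall, averaged over $b$, is thus at least

$$\frac{w\mu}{2^{q+1}}\Big(\eta-\frac TK\Big)\ge\frac{w\beta\eta N}{2^{q+2}}\ge\frac{w\beta\eta}{2^{q+4}}\,m. \tag{8}$$

Some $b$ has at least this shortfall. It remains to construct the scenes.

**A sufficient condition for (P2).** In both constructions, $G^0$ has exactly $k$ instances, and each candidate meets exactly one of them. Candidates meeting the same anchor instance earn equal credit from it. That credit is at least every edge weight in every clause scene. The standard lists are those that meet all anchor instances.

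If a list misses an anchor instance, it has either a free slot or two chunks meeting the same anchor instance. Insert a candidate meeting the missed instance, deleting a redundant chunk if necessary. The gain on $G^0$ is at least the loss on any clause scene. Repeating this step proves (P2).

**Direct construction.** The candidates are disjoint sets $x_{v,\pi}$, one for each literal. Each has $s$ pixels, one of which is marked. Set $k=N$ and $L_z=(x_{v,z_v})_v$.

For each variable, $G^0$ has an instance consisting of the marked pixels of its two literals. For each clause, a clause scene has an instance consisting of the marked pixels of its $q$ literals. Anchor edges have weight $\phi(1/(s+1))$. Clause edges have weight $w=\phi(1/(s+q-1))$, which is no larger. So (P1) and (P2) hold whenever $w>0$.

For $s=1$ and $q=2$, we have $w=\phi(1/2)$. This proves the case $\theta<1/2$, $q=2$.

**Hub construction.** Suppose $\theta<\tau$, so that $\phi(\tau)>0$. For positive integers $s,s'$, put

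$$w_1=\phi\Big(\frac s{s+s'}\Big),\qquad w_2=\phi\Big(\frac{s'}{2s+s'}\Big).$$

As $s/s'$ increases to $1/\sqrt2$, the two arguments tend to $\tau$, from below and from above respectively. We can therefore fix $s,s'$ with $1/2\le s/s'<1/\sqrt2$ such that

$$w_1\le w_2<2w_1,\qquad w_2\le\phi(1/2).$$

Take the following pairwise disjoint sets:

- literal sets $x_{v,\pi}$ of size $s$;
- hubs $o_\ell$ of size $s$, for $\ell\in[\mu]$;
- arms $a_{\ell j}$ of size $s'$, for $\ell\in[\mu]$ and $j\in[q]$.

The candidates are the literal sets and the chunks $y_{\ell j}=o_\ell\cup a_{\ell j}$. Set $k=N+q\mu\le m$. The list $L_z$ consists of all the $y_{\ell j}$ and the sets of the true literals.

The anchor instances are the arms and the sets $x_{v,+}\cup x_{v,-}$. Every anchor edge has IoU at least $1/2$.

In a clause scene, let $x^{(1)},\dots,x^{(q)}$ be the literal sets of clause $\ell$. This clause contributes the instances $o_\ell$ and $g_j=a_{\ell j}\cup x^{(j)}$ for $j\in[q]$. The scene has $(q+1)\mu\le m$ disjoint instances. Its only edges of positive weight are

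$$y_{\ell j}\,o_\ell\ \text{ and }\ x^{(j)}g_j\ \text{ with weight }w_1,\qquad y_{\ell j}\,g_j\ \text{ with weight }w_2 .$$

The sufficient condition for (P2) therefore holds.

For (P1), consider one clause. If $o_\ell$ is left unmatched, the best value is $qw_2$. If $o_\ell$ is matched to $y_{\ell j}$, the best value is $(q-1)w_2+w_1$, plus another $w_1$ when $x^{(j)}$ is in the list. So the optimum is $qw_2$ if the clause is violated, and $qw_2+(2w_1-w_2)$ if it is satisfied. This is (P1) with $w=2w_1-w_2>0$, which proves the case $\theta<\tau$.

**All unions of superpixels.** Let $\phi(J)=J$. Use the direct construction, with the literal sets as superpixels, and allow all their nonempty unions. Every chunk $c$ and instance $g$ satisfy $J(c,g)\le|c\cap g|/|c|\le1/s$. If $x$ is a uniformly random superpixel of $c$, then

$$\mathbb EJ(x,g)\ge\frac{\mathbb E|x\cap g|}{s+q}=\frac s{s+q}\cdot\frac{|c\cap g|}{|c|}\ge J(c,g)-\frac q{s^2}.$$

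Replacing each output chunk in this way gives a learner that uses single superpixels, at an expected cost of at most $qN/s^2$. That learner obeys (8) with $w=1/(s+q-1)$. For a sufficiently large constant $s$, the original learner therefore has at least half the shortfall in (8). ∎

### F. Proof of Theorem 1 and Corollary

Theorems 2, 3 and 4 give the upper bounds, after decreasing $\gamma$ to absorb the constant in Theorem 4.

For the lower bound in part 2, use the Hadamard code $\mathrm{Enc}(b)_S=\prod_{i\in S}b_i$, indexed by $S\subseteq[K]$. Let $M_i$ consist of the pairs $\{S,S\cup\{i\}\}$ with $i\notin S$. This is a $(2,1/2,1)$-code of length $2^K$. Theorem 5 gives $T^*=\Omega(\log m)$.

For part 3, Ball, Podolskii and Prior [16, Theorem 3] construct binary three-query locally decodable codes of length $\exp\exp(O((\log\log K)^2))$, with constant advantage and error tolerance. After conversion to normal form, such a code fits in length $m/2$ for some $K\ge\exp\exp(c'\sqrt{\log\log m})$, where $c'>0$. Theorem 5 gives the stated bound. The earlier codes of Efremenko [17], of length $\exp\exp(O(\sqrt{\log K\log\log K}))$, already give a bound exceeding every power of $\log m$.

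For the corollary, the value of an optimal assignment is monotone and submodular in its set of left vertices [20], with repeated chunks treated as distinct vertices. The same is therefore true of $\hat F$. Let $L_i^*$ maximize $F$ among lists of length at most $i$. The greedy guarantee [21] gives $\hat F(L_i)\ge(1-1/e)\hat F(L_i^*)$. Taking expectations and applying (1) completes the proof. ∎
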